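\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\gft}{\mathsf{GFT}}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\optF}{\mathsf{Opt}^{\mathrm{F}}}
\newcommand{\optD}{\mathsf{Opt}^{\mathrm{D}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{One Learner Suffices for Bilateral Trade With Perturbed Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Gain from Trade (GFT) maximization in repeated bilateral trade with
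one-bit feedback and global budget balance. Lunghi, Castiglioni, and Marchesi
showed that one algorithm can have regret $\tilde\cO(T^{3/4})$ against the best
fixed price in every market, and regret $\tilde\cO(T^{3/4})+\cO(C\log T)$
against the best budget-balanced distribution over prices in a smooth market
with corruption $C$. Their proof coordinates three regret minimizers. We give a
short proof of the full theorem that uses a single vector of multiplicative
weights. The main observation is that every pair of prices has a randomized
substitute that never loses money and is worth almost as much to the Lagrangian
when the budget is low. The proof is self-contained, apart from the inequalities
of Markov and Azuma--Hoeffding.
\end{abstract}

\section{Introduction}

In bilateral trade, an intermediary tries to move a good from a seller to a
buyer without knowing what it is worth to either of them \citep{myerson}.
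\citet{cesa2021} turned this into an online learning problem. In each of $T$
rounds, the learner offers a price $p_t$ to a new seller with valuation $s_t$
and a price $q_t$ to a new buyer with valuation $b_t$. It is judged by the total
Gain from Trade (GFT),
\[
  \sum_{t=1}^T (b_t-s_t)\,\I(s_t\le p_t,\ q_t\le b_t).
\]
Under Global Budget Balance (GBB), introduced by \citet{bccf}, the learner may
lose money on single trades but not in total.

Two baselines are natural under GBB. Against the best fixed price, regret
$\tilde\cO(T^{3/4})$ is attainable for adversarial valuations \citep{bccf}.
Against the best budget-balanced distribution over prices, an adversary can
force linear regret \citep{bccf}, but $\tilde\cO(T^{3/4})$ is attainable for
smooth i.i.d.\ valuations \citep{stronger}. \citet{perturbed} obtained both upper
bounds with one algorithm, and showed that the second degrades by only
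$\cO(C\log T)$ under a corruption of size $C$.

Theirs is the only proof of this theorem that we know. It switches between a
revenue maximizer and a pair of primal and dual learners, and it pays for the
regret of the first with the negative regret of the second. This leads us to
ask:
\begin{center}
\emph{Can the same learner both earn the budget and spend it?}
\end{center}
We show that it can, and that most of the analysis then becomes unnecessary.

\subsection{Our Results and Techniques}

We prove the main theorem of \citet[Theorem~3.1]{perturbed} with the same
feedback, budget constraint, baselines, and rates, and with high probability.
Table~\ref{tab} compares the two proofs. Ours rests on three simplifications.

\paragraph{A Substitute for Every Pair of Prices}
The learner always draws a pair $(p,q)$ from one grid. If the budget is too low
to risk this pair, it posts $(p,p+X)$ or $(q-X,q)$ instead, where $X$ is a
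log-uniform gap. Because
\[
  (b-s)+(q-p)=(b-p)+(q-s),
\]
the expected revenue of the substitute, multiplied by $\cO(\log T)$, covers the
GFT plus the revenue of $(p,q)$, up to the grid error. This holds for each pair
and each round. The learner can therefore keep its weights and its comparator
when the budget runs out, and no revenue maximizer is needed.

\paragraph{The Budget Is the Dual Variable}
The Lagrange multiplier is an explicit function of the current budget. Its total
effect is bounded by one telescoping sum over all rounds.

\paragraph{Uniform Exploration Is Enough}
Up to the grid error, the GFT of a pair is a linear combination of the trade
outcomes in its row and column. Ordinary importance weighting, with uniform
exploration, estimates this combination well enough. Markov's inequality then
gives the regret bound with high probability.

\paragraph{Relation to Earlier Techniques}
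From \citet{perturbed} we keep the Lagrangian with an $\cO(\log T)$ multiplier,
the switch at budget $1$, and the bound on the baseline's revenue in terms of
$C$. The log-uniform gap is a continuous form of the multiplicative grid of
\citet[Proposition~3.3]{bccf}. Our use of it for arbitrary pairs is a per-round
relative of their factor-two comparison of the baselines (their Theorem~6.3).
The rounding arguments follow \citet[Proposition~3.1]{bccf} and
\citet[Lemma~5.1]{stronger}. The row and column formula is a discrete form of
\citet[Lemma~8.1]{stronger}. Uniform exploration comes from \textsf{Exp3}
\citep{auer}, the weight update amounts to the logarithmic gain estimate of
\citet{audibert}, and the telescoping sum is a quadratic Lyapunov drift argument
\citep{neely,yu}. What is new is the pair-by-pair substitution, and the way it
lets these tools work inside one learner. We prove everything that we use from
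these works. Appendix~\ref{app:related} gives further context.

\begin{table}[t]
\caption{Comparison of the two proofs.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Task} & \citet{perturbed} & \textbf{This paper}\\
\midrule
Refilling the budget & separate learner on a second grid & random substitute for the drawn pair\\
Setting the multiplier & dual learner with interval regret & formula in the budget\\
Estimating the GFT & seller probes, buyer probes, and bandit rounds & uniform exploration\\
High probability & implicit exploration \citep{neu} & Markov's inequality\\
Discretizing & grid programs, with feasibility restored & rounding only\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

The model is that of \citet{perturbed}. The horizon $T\ge2$ is known. An
oblivious adversary fixes distributions $\cL_1,\dots,\cL_T$ on $[0,1]^2$, and the
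valuations $(s_t,b_t)\sim\cL_t$ are drawn independently across rounds.
Logarithms are natural, $x^+=\max\{x,0\}$, and $\cO(\cdot)$ hides only absolute
constants.

\paragraph{Learning Protocol and Feedback}
For prices $(p,q)\in[0,1]^2$, let
\[
  Z_t(p,q)=\I(s_t\le p,\ q\le b_t),\qquad
  \gft_t(p,q)=(b_t-s_t)Z_t(p,q),\qquad
  \rev_t(p,q)=(q-p)Z_t(p,q).
\]
Then $-1\le\rev_t\le\gft_t\le1$. In round $t$ the learner posts $(p_t,q_t)$ and
sees only the bit $z_t=Z_t(p_t,q_t)$. We write $g_t=\gft_t(p_t,q_t)$ and
$r_t=\rev_t(p_t,q_t)$. The learner can compute $r_t$, but not $g_t$.

\paragraph{Budget Balance}
The budget is $B_t=r_1+\dots+r_t$, with $B_0=0$. An algorithm is GBB if
$B_T\ge0$ almost surely.

\paragraph{Baselines}
The fixed-price and distributional baselines are
\[
  \optF=\max_{p\in[0,1]}\sum_{t=1}^T\gft_t(p,p),\qquad
  \optD=\sup_{\pi}\Big\{\sum_{t=1}^T\E[\gft_t(a)]\ :\ \sum_{t=1}^T\E[\rev_t(a)]\ge0\Big\}.
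\]
Here $\pi$ ranges over distributions on $[0,1]^2$, and the expectations are over
independent $a\sim\pi$ and $(s_t,b_t)\sim\cL_t$.

\paragraph{Environment}
A distribution $\cP$ on $[0,1]^2$ is \emph{$\sigma$-smooth}, for
$\sigma\in(0,1]$, if $\cP(A)\le\mathrm{area}(A)/\sigma$ for every measurable
$A$. The corruption of the market relative to $\cP$ is
\[
  C=\sum_{t=1}^T\varepsilon_t,\qquad
  \varepsilon_t=\|\cL_t-\cP\|_{\mathrm{TV}}=\sup_A|\cL_t(A)-\cP(A)|.
\]

\paragraph{Concentration}
We use the Azuma--Hoeffding inequality in the following form. If $(Y_t)$ is
adapted to a filtration $(\cF_t)$ and $|Y_t|\le c$, then with probability at
least $1-1/T$,
\begin{equation}\label{eq:azuma}
  \sum_{t=1}^T\E[Y_t\mid\cF_{t-1}]\le\sum_{t=1}^TY_t+2c\sqrt{2T\log T}.
\end{equation}

\section{Main Result and Proof Plan}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg}, whose only input is $T$, keeps $B_t\ge0$ in every round.
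With probability at least $1-3/T$, it guarantees
\[
  \sum_{t=1}^T\gft_t(p_t,q_t)\ge\optF-\cO(T^{3/4}\log^2T)
\]
and, if $\cP$ is $\sigma$-smooth, also
\[
  \sum_{t=1}^T\gft_t(p_t,q_t)\ge\optD-\cO(C\log T)
  -\cO\big(T^{3/4}(\log T+1/\sigma)\log T\big).
\]
\end{theorem}

\citet{perturbed} treat $\sigma$ as a constant. The two bounds then combine into
their guarantee,
\[
  \sum_{t=1}^T\gft_t(p_t,q_t)\ge\max\{\optD-\cO(C\log T),\ \optF\}-\tilde\cO(T^{3/4}).
\]
As in their work, the bound against $\optF$ needs no smoothness.

Section~\ref{sec:grid} bounds both baselines by one Lagrangian value $\Lambda$.
Section~\ref{sec:alg} gives the algorithm and controls its budget.
Section~\ref{sec:regret} analyzes its weights, and Section~\ref{sec:together}
concludes that its GFT nearly reaches $\Lambda$. The five lemmas are proved in
Appendices~\ref{app:grid}--\ref{app:regret}.

\section{From Two Baselines to One Grid}\label{sec:grid}

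Throughout the paper, let
\[
  K=\lceil T^{1/4}\rceil,\qquad M=2\log K,\qquad
  \cG=\{0,\tfrac1K,\dots,1\}^2,\qquad N=|\cG|=(K+1)^2.
\]
Since $K\ge2$, we have $1\le M\le K$. We call the elements of $\cG$ \emph{arms}.
Let $\mu_1,\dots,\mu_T\in[0,M]$ be any multipliers such that $\mu_t$ is
determined by the first $t-1$ rounds. Define
\[
  L_t(a)=\gft_t(a)+\mu_t\rev_t(a),\qquad
  \Lambda=\max_{a\in\cG}\sum_{t=1}^TL_t(a).
\]
Rounding prices in favor of the agents shows that $\Lambda$ nearly dominates
both baselines. Since $\Lambda$ is unconstrained, the rounded prices need not be
budget balanced.

\begin{lemma}\label{lem:F}
For every sequence of valuations, $\Lambda\ge\optF-2MT/K$.
\end{lemma}

\begin{lemma}\label{lem:D}
If $\cP$ is $\sigma$-smooth, then with probability at least $1-1/T$,
\[
  \Lambda\ge\optD-6MC-\frac{6MT}{\sigma K}-\cO\big(M\sqrt{T\log T}\big).
\]
\end{lemma}

Lemma~\ref{lem:D} is the only place where $\cP$, $\sigma$, and $C$ enter the
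proof.

\section{A Single Learner for Trade and Revenue}\label{sec:alg}

Algorithm~\ref{alg} keeps a weight for each arm. In round $t$ it draws an arm
$a_t$, and posts either that arm or, if the budget is low, a substitute. It then
gives each arm a credit and updates the weights.

To define the credits, say that an arm $(p,q)$ \emph{relaxes} the arms $(p',q)$
with $p'<p$ and the arms $(p,q')$ with $q'>q$. Each arm relaxes at most $2K$
others. The credit of $a\in\cG$, and its importance-weighted version, are
\begin{equation}\label{eq:credit}
  c_t(a)=\begin{cases}
    (1+\lambda_t)\,r_t & \text{if } a=a_t,\\
    z_t/K & \text{if } a \text{ relaxes } a_t \text{ and } B_{t-1}\ge1,\\
    0 & \text{otherwise,}
  \end{cases}
  \qquad\qquad
  \hat c_t(a)=\frac{c_t(a)}{x_t(a_t)}.
\end{equation}

\begin{algorithm}[ht]
\caption{Single Learner}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$
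\State $\eta\gets1/(4MKN)$, \ $B_0\gets0$, \ $w_1(a)\gets1$ for all $a\in\cG$
\For{$t=1,\dots,T$}
  \State $\lambda_t\gets M\,(1-B_{t-1}/K)^+$
  \State $\pi_t\gets w_t/W_t$, where $W_t=\sum_{a\in\cG}w_t(a)$
  \State Draw $a_t=(p,q)$ from the distribution $x_t(a)=(1-\frac1K)\,\pi_t(a)+\frac1{KN}$
  \If{$B_{t-1}\ge1$}
    \State $(p_t,q_t)\gets(p,q)$
  \Else
    \State Draw $X\in[1/K,1]$ with density $u\mapsto1/(u\log K)$
    \State $(p_t,q_t)\gets(p,\min\{p+X,1\})$ or $(\max\{q-X,0\},q)$, by a fair coin
  \EndIf
  \State Post $(p_t,q_t)$, observe $z_t$, and set $B_t\gets B_{t-1}+r_t$
  \State $w_{t+1}(a)\gets w_t(a)/(1-\eta\,\hat c_t(a))$ for all $a\in\cG$, with $\hat c_t$ as in \eqref{eq:credit}
\EndFor
\end{algorithmic}
\end{algorithm}

The budget never becomes negative. Indeed, a round costs at most $1$, and if
$B_{t-1}<1$ then $p_t\le q_t$, so $r_t\ge0$. Hence $\lambda_t\in[0,M]$ and
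$|c_t(a)|\le2M$. Since $x_t\ge1/(KN)$, we get $|\eta\,\hat c_t(a)|\le1/2$, so the
weights stay positive.

The weights will pursue the Lagrangian payoff $g_t+\lambda_tr_t$. Its revenue
term contributes little in total, because $\lambda_t$ depends only on the
budget: what the term gains while the budget rises, it gives back while the
budget falls.

\begin{lemma}\label{lem:budget}
On every run, $\sum_{t=1}^T\lambda_tr_t\le MK^3$.
\end{lemma}

\section{Regret Minimization With One Bit}\label{sec:regret}

Let $\E_t$ denote expectation conditional on the entire sequence of valuations
and on the learner's random choices before round $t$. The \emph{value} of an arm
is
\begin{equation}\label{eq:value}
  y_t(a)=\E_t[\hat c_t(a)]=\sum_{a'\in\cG}\E_t[c_t(a)\mid a_t=a'].
\end{equation}
In the definitions of $L_t$ and $\Lambda$, we now take
\[
  \mu_t=\lambda_t\ \text{ if } B_{t-1}\ge1,\qquad \mu_t=1\ \text{ otherwise}.
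\]
These multipliers lie in $[0,M]$ and are determined by the first $t-1$ rounds.

The next lemma is the heart of the proof. Whatever the budget, the value of an
arm is almost as large as its contribution to $\Lambda$, and no larger than the
payoff of drawing it.

\begin{lemma}\label{lem:value}
For every round $t$ and every arm $a$,
\[
  L_t(a)-\frac2K\ \le\ y_t(a)\ \le\ \E_t[\,g_t+\lambda_tr_t\mid a_t=a\,].
\]
\end{lemma}

It remains to compete with the arm of largest total value. The credits $z_t/K$
are so small that they change the usual second-moment bound for an $N$-armed
bandit by only a constant factor.

\begin{lemma}\label{lem:regret}
With probability at least $1-1/T$,
\[
  \max_{a\in\cG}\sum_{t=1}^Ty_t(a)\le\sum_{t=1}^T\langle\pi_t,y_t\rangle+\cO(MK^3\log T).
\]
\end{lemma}

\section{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
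We saw in Section~\ref{sec:alg} that $B_t\ge0$. Let $h_t=g_t+\lambda_tr_t$, so
that $|h_t|\le2M$. Since $\|\pi_t-x_t\|_1\le2/K$, the upper bound in
Lemma~\ref{lem:value} gives
\begin{equation}\label{eq:mix}
  \langle\pi_t,y_t\rangle\le\sum_{a\in\cG}\pi_t(a)\,\E_t[h_t\mid a_t=a]\le\E_t[h_t]+\frac{4M}K.
\end{equation}
Put $\Delta=MK^3\log T=\cO(T^{3/4}\log^2T)$, and recall that $T\le K^4$. With
probability at least $1-2/T$,
\begin{align*}
  \Lambda
  &\le\max_{a\in\cG}\sum_ty_t(a)+2T/K &&\text{by Lemma~\ref{lem:value}}\\
  &\le\sum_t\E_t[h_t]+\cO(\Delta) &&\text{by Lemma~\ref{lem:regret} and \eqref{eq:mix}}\\
  &\le\sum_t(g_t+\lambda_tr_t)+\cO(\Delta) &&\text{by \eqref{eq:azuma}}\\
  &\le\sum_tg_t+\cO(\Delta) &&\text{by Lemma~\ref{lem:budget}.}
\end{align*}
Lemma~\ref{lem:F} now gives the bound against $\optF$. Lemma~\ref{lem:D} gives
the bound against $\optD$ and adds $1/T$ to the failure probability.
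\end{proof}

\begin{thebibliography}{14}

\bibitem[Audibert and Bubeck(2010)]{audibert}
J.-Y. Audibert and S. Bubeck.
Regret bounds and minimax policies under partial monitoring.
\emph{Journal of Machine Learning Research}, 11:2785--2836, 2010.

\bibitem[Auer et~al.(2002)]{auer}
P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Azar et~al.(2024)]{azar}
Y. Azar, A. Fiat, and F. Fusco.
An $\alpha$-regret analysis of adversarial bilateral trade.
\emph{Artificial Intelligence}, 337:104231, 2024.

\bibitem[Bernasconi et~al.(2024a)]{bccf}
M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco.
No-regret learning in bilateral trade via global budget balance.
In \emph{STOC}, pages 247--258, 2024. Numbering follows arXiv:2310.12370.

\bibitem[Bernasconi et~al.(2024b)]{knapsacks}
M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco.
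Bandits with replenishable knapsacks: the best of both worlds.
In \emph{ICLR}, 2024.

\bibitem[Cesa-Bianchi et~al.(2021)]{cesa2021}
N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi.
A regret analysis of bilateral trade.
In \emph{EC}, pages 289--309, 2021.

\bibitem[Chen et~al.(2025)]{chen}
H. Chen, Y. Jin, P. Lu, and C. Zhang.
Tight regret bounds for fixed-price bilateral trade.
arXiv:2504.04349, 2025.

\bibitem[Chiefari et~al.(2026)]{chiefari}
E. F. Chiefari, F. E. Stradi, and A. Marchesi.
Online resource allocation with replenishable budgets.
arXiv:2609.35384, 2026.

\bibitem[Lunghi et~al.(2026a)]{perturbed}
A. Lunghi, M. Castiglioni, and A. Marchesi.
Regret minimization in bilateral trade with perturbed markets.
arXiv:2605.10475, 2026.

\bibitem[Lunghi et~al.(2026b)]{stronger}
A. Lunghi, M. Piccinato, M. Castiglioni, and A. Marchesi.
A stronger benchmark for online bilateral trade: from fixed prices to distributions.
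arXiv:2602.05681, 2026.

\bibitem[Myerson and Satterthwaite(1983)]{myerson}
R. B. Myerson and M. A. Satterthwaite.
Efficient mechanisms for bilateral trading.
\emph{Journal of Economic Theory}, 29(2):265--281, 1983.

\bibitem[Neely(2010)]{neely}
M. J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}.
Morgan \& Claypool, 2010.

\bibitem[Neu(2015)]{neu}
G. Neu.
Explore no more: improved high-probability regret bounds for non-stochastic bandits.
In \emph{NeurIPS}, pages 3168--3176, 2015.

\bibitem[Yu et~al.(2017)]{yu}
H. Yu, M. J. Neely, and X. Wei.
Online convex optimization with stochastic constraints.
arXiv:1708.03741, 2017.

\end{thebibliography}

\appendix

\section{Additional Related Works}\label{app:related}

Writing the GFT as an integral of trade outcomes goes back to \citet{cesa2021},
and \citet{azar} estimate it from a single bit by posting two prices. The
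exponent $3/4$ is optimal under GBB, even against $\optF$ with i.i.d.\ valuations
of bounded density \citep{chen}. The GBB algorithms of \citet{bccf},
\citet{chen}, and \citet{stronger} all begin with a separate phase that collects
revenue.

Budgets that can be refilled also appear in bandits with knapsacks
\citep{knapsacks} and in online resource allocation \citep{chiefari}. Those
models provide a fixed fallback action that refills the budget. In bilateral
trade no pair of prices is sure to earn anything, and our fallback depends on
the arm that it replaces.

\section{Omitted Proofs From Section~\ref{sec:grid}}\label{app:grid}

For $a=(p,q)\in[0,1]^2$, let
$\bar a=(\bar p,\bar q)=(\lceil Kp\rceil/K,\lfloor Kq\rfloor/K)\in\cG$.
If $a$ makes a trade, so does $\bar a$.

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Let $a=(p,p)$ attain $\optF$. Then $\bar p-\bar q\le1/K$, so
$\gft_t(\bar a)\ge\rev_t(\bar a)\ge-1/K$. If $a$ makes a trade, then
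$\gft_t(\bar a)=\gft_t(a)$. Otherwise $\gft_t(a)=0$. In both cases
$L_t(\bar a)\ge\gft_t(a)-(1+M)/K$. Sum over $t$ and use $M\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
Fix a feasible $\pi$ with objective value at least $\optD-1$. Let $G_t$ and $R_t$
be its expected GFT and revenue under $\cL_t$, and let $R$ be its expected
revenue under $\cP$. Revenue lies in $[-1,1]$, so $|R_t-R|\le2\varepsilon_t$.
Feasibility, $\sum_tR_t\ge0$, then gives $R\ge-2C/T$, and hence
$R_t\ge-2C/T-2\varepsilon_t$. As $0\le\mu_t\le M$, on every run
\begin{equation}\label{eq:corruption}
  \sum_{t=1}^T\mu_tR_t\ge-4MC.
\end{equation}

A pair $a=(p,q)$ and its rounding $\bar a$ have different trade outcomes only if
$s_t\in(p,\bar p]$ or $b_t\in[\bar q,q)$. These two strips have area at most
$2/K$, so their probability under $\cL_t$ is at most
$2/(\sigma K)+\varepsilon_t$. If the outcomes differ, one of $L_t(a)$ and
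$L_t(\bar a)$ is zero, so $|L_t(a)-L_t(\bar a)|\le2M$. If they agree, then
$|L_t(a)-L_t(\bar a)|\le2M/K$.

Let $Y_t=\int L_t(\bar a)\,d\pi(a)$, and let $\cF_t$ be generated by the
valuations and the learner's random choices in the first $t$ rounds. Given
$\cF_{t-1}$, the multiplier $\mu_t$ is fixed and $(s_t,b_t)\sim\cL_t$. Therefore
\[
  \E[Y_t\mid\cF_{t-1}]\ge G_t+\mu_tR_t-2M\Big(\frac2{\sigma K}+\varepsilon_t\Big)-\frac{2M}K.
\]
By \eqref{eq:corruption} and $\sigma\le1$, the right-hand sides sum to at least
$\optD-1-6MC-6MT/(\sigma K)$. A maximum is at least an average, so
$\Lambda\ge\sum_tY_t$. Apply \eqref{eq:azuma} with $c=2M$.
\end{proof}

\section{Omitted Proof From Section~\ref{sec:alg}}\label{app:budget}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Let $D_t=(K-B_t)^+$, so that $\lambda_t=MD_{t-1}/K$. Since
$D_t\le(D_{t-1}-r_t)^+$ and $|r_t|\le1$,
\[
  D_t^2\le D_{t-1}^2-2D_{t-1}r_t+1.
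\]
Summing over $t$ gives $2\sum_tD_{t-1}r_t\le K^2+T\le2K^4$. Multiply by
$M/(2K)$.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:regret}}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Write $a=(p,q)$.

\emph{Case 1: $B_{t-1}\ge1$.}
The drawn arm is posted, so the upper bound to be proved equals $L_t(a)$. By
\eqref{eq:credit} and \eqref{eq:value},
\[
  y_t(a)=(1+\lambda_t)\rev_t(a)+\frac1K\sum_{p'<p}Z_t(p',q)+\frac1K\sum_{q'>q}Z_t(p,q'),
\]
where $p'$ and $q'$ range over grid prices. If $Z_t(a)=0$, every term vanishes,
and so does $L_t(a)$. If $Z_t(a)=1$, the two sums equal
$\lfloor K(p-s_t)\rfloor$ and $\lfloor K(b_t-q)\rfloor$, while
\[
  L_t(a)=(1+\lambda_t)(q-p)+(p-s_t)+(b_t-q).
\]
Thus $L_t(a)-2/K\le y_t(a)\le L_t(a)$.

\emph{Case 2: $B_{t-1}<1$.}
Only the drawn arm receives credit, so
$y_t(a)=(1+\lambda_t)\,\E_t[r_t\mid a_t=a]$. The upper bound follows from
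$r_t\le g_t$. Since $r_t\ge0$, the lower bound is clear if $Z_t(a)=0$.

Suppose that $Z_t(a)=1$, that is, $s_t\le p$ and $q\le b_t$. The first
substitute earns $X$ whenever $X\le b_t-p$, and the second earns $X$ whenever
$X\le q-s_t$. For every real $d\le1$,
\[
  \E[X\,\I(X\le d)]=\frac{(d-1/K)^+}{\log K}\ge\frac{d-1/K}{\log K}.
\]
Moreover, $1+\lambda_t\ge1+M-M/K\ge M=2\log K$. Averaging over the fair coin,
\[
  y_t(a)\ge\Big(b_t-p-\frac1K\Big)+\Big(q-s_t-\frac1K\Big)
  =\gft_t(a)+\rev_t(a)-\frac2K=L_t(a)-\frac2K. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Condition on the valuations, and let $\delta=1/((N+1)T)$. Suppose that $V_t>0$ is
determined by the first $t$ rounds, $m_t$ is determined by the first $t-1$
rounds, and $\E_t[V_t]\le1+m_t$. Since $1+m_t\le e^{m_t}$, the product
$\prod_tV_te^{-m_t}$ has expectation at most $1$. By Markov's inequality, with
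probability at least $1-\delta$,
\begin{equation}\label{eq:markov}
  \log\prod_{t=1}^TV_t\le\sum_{t=1}^Tm_t+\log\frac1\delta.
\end{equation}

\emph{Each weight is large.}
Fix an arm $a$ and take $V_t=1-\eta\,\hat c_t(a)$. Then
$\E_t[V_t]=1-\eta y_t(a)$ and $\prod_tV_t=1/w_{T+1}(a)$, so \eqref{eq:markov}
reads
\begin{equation}\label{eq:lower}
  \eta\sum_{t=1}^Ty_t(a)\le\log w_{T+1}(a)+\log\frac1\delta.
\end{equation}

\emph{The total weight is small.}
An arm receives a credit of absolute value at most $2M$ when it is drawn, at
most $1/K$ when one of at most $2K$ other arms is drawn, and zero otherwise.
Since $x_t\ge1/(KN)$,
\[
  \E_t[\hat c_t(a)^2]=\sum_{a'\in\cG}\frac{\E_t[c_t(a)^2\mid a_t=a']}{x_t(a')}
  \le\frac{4M^2}{x_t(a)}+2K\cdot\frac{KN}{K^2}=\frac{4M^2}{x_t(a)}+2N.
\]
As $\pi_t\le2x_t$ and $M\ge1$, this gives
$\sum_a\pi_t(a)\E_t[\hat c_t(a)^2]\le10M^2N$. Now take $V_t=W_{t+1}/W_t$. Using
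$1/(1-u)\le1+u+2u^2$ for $|u|\le1/2$,
\[
  \E_t[V_t]=\E_t\Big[\sum_{a\in\cG}\frac{\pi_t(a)}{1-\eta\,\hat c_t(a)}\Big]
  \le1+\eta\langle\pi_t,y_t\rangle+20\eta^2M^2N.
\]
Since $W_1=N$, \eqref{eq:markov} reads
\begin{equation}\label{eq:upper}
  \log W_{T+1}\le\eta\sum_{t=1}^T\langle\pi_t,y_t\rangle+20\eta^2M^2NT+\log\frac N\delta.
\end{equation}

With probability at least $1-(N+1)\delta=1-1/T$, \eqref{eq:upper} holds and
\eqref{eq:lower} holds for all arms. Combine them using $w_{T+1}(a)\le W_{T+1}$,
and divide by $\eta=1/(4MKN)$. For every arm $a$,
\[
  \sum_{t=1}^T\big(y_t(a)-\langle\pi_t,y_t\rangle\big)
  \le\frac{5MT}K+4MKN\log\frac N{\delta^2}=\cO(MK^3\log T). \qedhere
\]
\end{proof}

\end{document}
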